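# Mean-Squared Error Admissibility Among Filters in Reconstruction From Noisy Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal is often reconstructed from $m$ noisy samples by passing the zero-padded samples through a finite-impulse-response (FIR) filter. If the frequency response leaves $[0,1]$, then some linear method lowers the mean-squared error (MSE) of every signal by an amount proportional to $m$. We ask how much of this gain is available to another filter. We treat white noise, samples that are coefficients in an orthonormal basis, signals with no norm bound, and real symmetric FIR filters $g$ whose response equals one at some frequency. The answer is governed by $\gamma=g_0-\sum_k g_k^2$. A single filter dominating $g$ for infinitely many $m$ exists if and only if $\gamma<0$, and it must be a combination of $g$ and the identity. If the response crosses one and $\gamma>0$, then for large $m$ no Toeplitz matrix dominates $g$, although $g$ is inadmissible. For the moving average, the largest uniform MSE gain of a Toeplitz matrix is of exact order $m^{1/5}$. In contrast, a cascade of two FIR filters recovers nearly all of the linear gain.**

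***Index Terms*—Admissibility, FIR reconstruction, moving average, sampling, Toeplitz matrices.**

## I. INTRODUCTION

The mean-squared error (MSE) of a linear reconstruction from noisy samples generally depends on the unknown signal. Methods are therefore compared through domination: one method *dominates* another if its MSE is never larger and is sometimes smaller. Eldar [1] characterized the undominated, or *admissible*, linear reconstructions, building on results in linear estimation [2], [3]. In particular, a symmetric finite-impulse-response (FIR) correction filter is inadmissible on long records when its frequency response leaves $[0,1]$. The moving average of [4] is an example.

The dominating method in [1] is obtained by modifying the eigenvalues of the convolution matrix, and is no longer a filter. The design of a dominating FIR filter was left open there. In this paper, we address the question that precedes any such design: *how much can one filter gain over another, uniformly in the signal?*

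One might expect the restriction to filters to cost almost nothing. In the absence of a boundary, it suffices to correct the frequency response wherever it leaves $[0,1]$. This is the situation in kernel density estimation, where Cline [5] showed that a kernel is admissible among kernels exactly when its Fourier transform lies in $[0,1]$. We show that the two ends of a zero-padded record change the answer, however long the record is.

Our results concern white noise, unconstrained signals, and real symmetric FIR filters $g$ with unit gain at some frequency. Let $m$ be the number of samples and let $\gamma=g_0-\sum_k g_k^2$.

1. If $\gamma\ge0$, then no fixed filter dominates $g$ for infinitely many $m$, and filters redesigned for each $m$ gain only $o(m)$.
2. If $\gamma>0$ and the response crosses one, then for large $m$ no filter of any length dominates $g$. The design problem of [1] therefore has no solution in general.
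3. The moving average is dominated, for each large $m$, by a filter with two more taps. The best possible gain, over filters of all lengths, is of order $m^{1/5}$.

We also show that the loss disappears if the residual of $g$ is filtered in a second stage.

General conditions for linear admissibility were given by LaMotte [6]. Luati and Proietti [7] studied boundary effects on the spectra of trend filters and obtained lower variance at approximately the same bias, which is weaker than domination. Mathematically, domination is a majorization of one Toeplitz matrix by another in the sense of Douglas [8]; related range inclusion problems for Toeplitz and Hankel operators are treated in [9]. It is familiar from preconditioning [10] that the ratio of two symbols controls the *eigenvalues* of the quotient of positive definite Toeplitz matrices. Domination depends on the *singular values*, which behave differently. To our knowledge, admissibility among Toeplitz matrices has not been analyzed before.

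The paper is organized as follows. Section II formulates the problem. Section III treats general filters with unit gain, Section IV treats responses that cross one, and Section V treats the moving average. Two-stage reconstruction is discussed in Section VI. The longer proofs are in the appendices.

## II. FILTERING FRAMEWORK

Boldface letters denote vectors and matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\succeq$ is the semidefinite order. We identify a sequence $f_k$ with $f(z)=\sum_k f_kz^k$, where $z=e^{j\omega}$. We write $\int f$ for the mean of $f$ on the unit circle, $\bar f$ for its conjugate there, and $\|f\|$ for the $\ell_2$ norm. The terms of $f$ with $k\ge0$ form $[f]_+$. A *polynomial* has only nonnegative powers, while a *trigonometric polynomial* may have both signs. The $m\times m$ Toeplitz matrix with entries $f_{i-k}$ is $\mathbf T_m(f)$. Constants $C$ depend only on the given filter unless stated otherwise, and may change from line to line.

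### A. Noisy Sampling

We use the model of [1, Sec. VI-A]. The signal is an arbitrary element of an $m$-dimensional space, and its noise-free samples are its coefficients $\mathbf x\in\mathbb C^m$ in an orthonormal reconstruction basis. We observe $\mathbf y=\mathbf x+\mathbf n$, where $\mathbf n$ has zero mean and covariance $\sigma^2\mathbf I$. The reconstruction with coefficients $\mathbf H\mathbf y$ has MSE

$$\epsilon(\mathbf H,\mathbf x)=\|(\mathbf I-\mathbf H)\mathbf x\|^2+\sigma^2\|\mathbf H\|_F^2.\tag{1}$$

It is a *filter* if $\mathbf H$ is Toeplitz.

Throughout, $g$ is a real symmetric FIR filter supported on $|k|\le M$, with $M\ge1$ and $g_M\ne0$. Its response is $G(\omega)=g(e^{j\omega})$. We take $m>M$ and define

$$a=1-g,\qquad \mathbf G=\mathbf T_m(g),\qquad \mathbf A=\mathbf T_m(a).$$

### B. The Uniform Gain

Since $\mathbf x$ is unbounded, $\mathbf H$ can dominate $\mathbf G$ only if

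$$\|(\mathbf I-\mathbf H)\mathbf x\|\le\|\mathbf A\mathbf x\|\quad\text{for all }\mathbf x.\tag{2}$$

Under (2), the minimum over $\mathbf x$ of $\epsilon(\mathbf G,\mathbf x)-\epsilon(\mathbf H,\mathbf x)$ is $\sigma^2(\|\mathbf G\|_F^2-\|\mathbf H\|_F^2)$. The largest MSE reduction that a filter can guarantee is therefore $\sigma^2\Delta_m$, where

$$\Delta_m=\max\{\|\mathbf G\|_F^2-\|\mathbf H\|_F^2:\ \mathbf H\text{ is Toeplitz and satisfies (2)}\}.\tag{3}$$

The competitor in (3) may be complex and nonsymmetric, may have any length, and may depend on $m$.

Without the Toeplitz constraint, the optimum replaces each eigenvalue $\delta$ of $\mathbf G$ by $\max(1-|1-\delta|,0)$ [1, Theorem 6]. By Szegő's eigenvalue distribution theorem [11], the unconstrained gain is $\Gamma m+o(m)$, where

$$\Gamma=\int\left(g^2-\max(1-|a|,0)^2\right).\tag{4}$$

Evidently, $\Gamma>0$ if and only if $G$ leaves $[0,1]$. In that case $\mathbf G$ is inadmissible for all large $m$. (The restriction to large $m$ is needed: the three-point average has eigenvalues $0$ and $2/3$ when $m=2$.)

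*Proposition 1:* Some filter dominates $\mathbf G$ if and only if $\Delta_m>0$. The maximizer in (3) is $\mathbf G+\mathbf P$, where $\mathbf P=\mathbf T_m(p)$ is real and symmetric, and

$$\mathbf A\mathbf P+\mathbf P\mathbf A\succeq\mathbf P^2,\tag{5}$$

$$\Delta_m=-2\operatorname{Tr}(\mathbf G\mathbf P)-\operatorname{Tr}(\mathbf P^2).\tag{6}$$

If $G\le1$, then (5) implies $0\preceq\mathbf P\preceq2\mathbf A$.

*Proof:* The feasible set is compact and convex and contains $\mathbf G$, and the objective is strictly concave. If a filter $\mathbf H$ dominates $\mathbf G$, then $(\mathbf H+\mathbf G)/2$ has a positive objective. Conversely, a positive objective gives strict domination.

Reversing the order of the coordinates fixes $\mathbf A$ and transposes any Toeplitz matrix. The problem is thus invariant under transposition and under conjugation, so its unique maximizer is real and symmetric. For such matrices, (2) reads $(\mathbf A-\mathbf P)^2\preceq\mathbf A^2$, which is (5). If $\mathbf A\succeq0$, then operator monotonicity of the square root gives $-\mathbf A\preceq\mathbf A-\mathbf P\preceq\mathbf A$. ∎

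### C. Blending With the Identity

The *blends* $g+ta=(1-t)g+t$ with $|1-t|\le1$ always satisfy (2). Their gain is

$$-2\operatorname{Re}(t)\operatorname{Tr}(\mathbf G\mathbf A)-|t|^2\|\mathbf A\|_F^2,\tag{7}$$

where

$$\operatorname{Tr}(\mathbf G\mathbf A)=m\gamma+\sum_k|k|g_k^2,\qquad \gamma=\int ag=g_0-\sum_kg_k^2.\tag{8}$$

Hence no blend dominates $\mathbf G$ if $\gamma\ge0$. If $\gamma<0$, then any small fixed $t>0$ gives domination for all large $m$.

Standard filters have $\gamma\ge0$. The moving average and the Savitzky–Golay filters [12] are central columns of orthogonal projections, so that $\gamma=0$. A *windowed sinc* has $g_k=v_k\sin(\omega_ck)/(\pi k)$, where $0<\omega_c<\pi$ and $v$ is a finite symmetric window with $|v_k|\le v_0=1$. Parseval's identity gives $\sum_kg_k^2<\omega_c/\pi=g_0$, so that $\gamma>0$.

## III. FILTERS WITH UNIT GAIN

Our first result is that, to leading order, blending is the only improvement available.

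*Theorem 1:* Suppose that $G(\omega_0)=1$ for some $\omega_0$.

1. If $h$ is any complex sequence such that $\mathbf T_m(h)$ dominates $\mathbf G$ for infinitely many $m$, then $h$ is a blend. Such an $h$ exists if and only if $\gamma<0$.
2. The gain satisfies
$$\lim_{m\to\infty}\frac{\Delta_m}{m}=\max_{0\le t\le2}\Big(-2\gamma t-t^2\int a^2\Big).$$
In particular, $\Delta_m=o(m)$ if $\gamma\ge0$.

*Proof:* See Appendix A. ∎

The reason is that a filter with unit gain reproduces some one-sided signal exactly, including its transient at the start of the record. By (2), a dominating filter must reproduce it too. This forces $(1-h)/(1-g)$ to be anticausal, and the other end of the record forces it to be causal.

## IV. OVERSHOOTING FILTERS

Theorem 1 leaves room for a small gain from a filter tuned to $m$. When the response crosses one, this possibility can be excluded.

*Theorem 2:* Suppose that $G-1$ takes both signs and that $\gamma>0$. Then for all sufficiently large $m$, the matrix $\mathbf G$ is inadmissible but is not dominated by any Toeplitz matrix.

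Small perturbations $\mathbf P$ see only the linear part of (5). We therefore need to know all Toeplitz solutions of $\mathbf A\mathbf P+\mathbf P\mathbf A\succeq0$ on a half-line, with no assumption on their growth.

*Lemma 1:* Suppose that $a$ takes both signs on the unit circle. Let $p$ be any real symmetric sequence and let $\mathcal P(f)=\sum_kp_kf_k$. If

$$\operatorname{Re}\mathcal P(\bar x\,[ax]_+)\ge0\quad\text{for every polynomial }x,\tag{9}$$

then $p=ca$ for some $c\ge0$.

*Proof:* See Appendix B. ∎

*Proof of Theorem 2:* Inadmissibility follows from $\Gamma>0$. Suppose that $\Delta_m>0$ for infinitely many $m$. Proposition 1 gives real symmetric matrices $\mathbf P=\mathbf T_m(p)$ with $\mathbf A\mathbf P+\mathbf P\mathbf A\succeq0$ and

$$\frac1m\operatorname{Tr}(\mathbf G\mathbf P)=\sum_{|k|\le M}\Big(1-\frac{|k|}m\Big)g_kp_k<0.\tag{10}$$

Both properties are preserved by positive scaling, so we may assume that $\max_{|k|\le M}|p_k|=1$.

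Deleting the first and last $M$ rows and columns of $(\mathbf A\mathbf P+\mathbf P\mathbf A)/2$ leaves $\mathbf T_{m-2M}(ap)\succeq0$. Hence $|(ap)_k|\le(ap)_0\le C$ for $|k|<m-2M$. Since $a_M\ne0$, it follows recursively that each $p_k$ is bounded independently of $m$.

Along a subsequence, $p$ converges coefficientwise to a nonzero limit. For $\deg x<m-M$, the left side of (9) equals $\operatorname{Re}(\mathbf x^*\mathbf P\mathbf A\mathbf x)$, so the limit satisfies (9). By Lemma 1, it is $ca$ with $c>0$. The sum in (10) then tends to $c\gamma>0$, a contradiction. ∎

Theorem 2 applies to every windowed sinc whose response exceeds one somewhere, since the mean of the response is $g_0<1$. An example is the half-band filter $(1/\pi,1/2,1/\pi)$, whose response $1/2+(2/\pi)\cos\omega$ leaves $[0,1]$ on both sides.

## V. MOVING AVERAGE RECONSTRUCTION

We call $g$ a *regular smoother* if $G(0)=1$, $G''(0)\ne0$, and $G(\omega)<1$ for $0<|\omega|\le\pi$. By the Fejér–Riesz theorem [11], this means that

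$$a=|1-z|^2|w|^2,\tag{11}$$

where $w$ is a real polynomial of degree $M-1$ with no zeros in $|z|\le1$. The moving average $g_k=1/(2M+1)$ is a regular smoother, because its $a$ is a positive multiple of $\sum_{k=1}^M(1-\cos k\omega)$.

### A. The Order of the Gain

*Theorem 3:* Let $g$ be a regular smoother.

1. If $\gamma>0$, then $\Delta_m=O(1/m)$.
2. If $\gamma=0$, as for the moving average, then there are $c,C>0$ such that
$$c\,m^{1/5}\le\Delta_m\le C\,m^{1/5}$$
for all large $m$. The lower bound is achieved by a symmetric filter of length $2M+3$ whose coefficients depend on $m$.

The proof relies on two matching estimates.

*Lemma 2:* Let $g$ be a regular smoother. There are $C,\rho_0>0$ such that, for all large $m$, every real symmetric $\mathbf P=\mathbf T_m(p)$ satisfying (5) obeys

$$\Big|\sum_kg_kp_k-\frac{\gamma}{a_0}p_0\Big|\le C\big(\rho^{1/2}p_0+\rho^{-3/2}m^{-2}\big)\quad\text{for } m^{-4/5}\le\rho\le\rho_0.$$

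*Proof:* See Appendix C. ∎

*Lemma 3:* Let $g$ be a regular smoother and let $\mathbf Q=\mathbf T_m(\cos((M+1)\omega)-1)$. There are $c_1,c_2\in(0,1]$ such that

$$\mathbf P=t\mathbf A+\eta\mathbf I+\theta\mathbf Q,\qquad \eta=c_1m^{-2},\quad\theta=c_2t^{3/4}\eta^{1/4},\tag{12}$$

satisfies (5) whenever $\eta\le t\le1/3$.

*Proof:* See Appendix D. ∎

*Proof of Theorem 3:* The optimal $\mathbf P$ is nonnegative definite, so $|p_k|\le p_0$. From (6),

$$\Delta_m\le-2m\sum_kg_kp_k+Cp_0-mp_0^2.\tag{13}$$

If $\gamma>0$, then Lemma 2 with a small fixed $\rho$ gives $\sum_kg_kp_k\ge\gamma p_0/(2a_0)-Cm^{-2}$. Hence $\Delta_m\le C/m$ for large $m$.

If $\gamma=0$, then the choice $\rho=m^{-4/5}$ gives

$$\Delta_m\le Cm^{3/5}p_0+Cm^{1/5}-mp_0^2,$$

and the maximum of the right side over $p_0$ is $O(m^{1/5})$.

For the lower bound we use (12). We have $\operatorname{Tr}(\mathbf G\mathbf Q)=-mg_0$, where $g_0=\sum_kg_k^2>0$. Moreover, $\operatorname{Tr}(\mathbf G\mathbf A)=O(1)$ by (8), and $\operatorname{Tr}(\mathbf P^2)\le Cmt^2$. The gain is therefore at least $2g_0m\theta-Cmt^2-C$. With $t=c_3m^{-2/5}$, this equals

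$$\big(2g_0c_2c_1^{1/4}c_3^{3/4}-Cc_3^2\big)m^{1/5}-C,$$

and the coefficient of $m^{1/5}$ is positive for small $c_3$. ∎

### B. The Dominating Filter

The filter just constructed has response

$$(1-t)G(\omega)+t+\eta-\theta+\theta\cos((M+1)\omega),$$

where $t$, $\theta$ and $\eta$ are of orders $m^{-2/5}$, $m^{-4/5}$ and $m^{-2}$. For large $m$ it strictly dominates the moving average, which solves the design problem for the example of [1]. By Theorem 1, its dependence on $m$ is unavoidable.

The two extra taps are also necessary. The proof of Proposition 1 applies unchanged to filters supported on $|k|\le M$. For such a $\mathbf P$, with $\mathbf 1$ the all-ones vector, $\operatorname{Tr}(\mathbf G\mathbf P)=\mathbf 1^*\mathbf P\mathbf 1/(2M+1)\ge0$. Hence there is no gain for any $m$.

## VI. TWO-STAGE RECONSTRUCTION

The linear gain can be recovered at the computational cost of filtering. We form the residual $\mathbf y-\mathbf G\mathbf y$ on the record, filter it, and subtract the result from $\mathbf y$. Filtering the residual goes back to Tukey's twicing [13], and the factored form below is the one suggested by [8].

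*Proposition 2:* For every $\varepsilon>0$ there is a real symmetric FIR filter $\phi$ such that $\mathbf H=\mathbf I-\mathbf T_m(\phi)\mathbf A$ satisfies (2) for all $m$, and

$$\|\mathbf G\|_F^2-\|\mathbf H\|_F^2\ge(\Gamma-\varepsilon)m$$

for all large $m$.

*Proof:* Let $\phi_*=\operatorname{sign}(a)\min(1,1/|a|)$, so that $1-\phi_*a=\max(1-|a|,0)$. Let $\phi$ be a Fejér mean of $\phi_*$. Since $|\phi|\le1$, the matrix $\mathbf T_m(\phi)$ is a contraction, and (2) holds. The matrix $\mathbf H$ differs from $\mathbf T_m(1-\phi a)$ only in two corner blocks that do not depend on $m$ once $m$ is large. Thus $\|\mathbf H\|_F^2=m\int(1-\phi a)^2+O(1)$. The claim follows from (4) and the mean-square convergence of the Fejér means. ∎

A bounded number of matrix entries therefore separates a gain of order $m$ from the gains in Theorems 2 and 3.

## VII. CONCLUSION

We studied how much one filter can improve on another, uniformly over all signals, on a zero-padded record in white noise. For symmetric FIR filters with unit gain, the improvement is linear in $m$ exactly when $\gamma<0$. It is of order $m^{1/5}$ for the moving average, and is eventually zero for overshooting filters with $\gamma>0$.

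Some cases are not settled. When $\gamma\ge0$ and neither Theorem 2 nor Theorem 3 applies, as for higher-order Savitzky–Golay filters, we know only that $\Delta_m=o(m)$. The proof of Theorem 2 gives no explicit threshold on $m$. Finally, our impossibility results use signals of unbounded norm. It would be interesting to determine how they emerge on a ball as its radius grows with $m$.

## APPENDIX A
## PROOF OF THEOREM 1

We first construct test signals that are also used in Appendix B. For each zero $\zeta$ of $a$ on the unit circle, let

$$K_{r,\zeta}=\frac1r\sum_{k=0}^{r-1}(\bar\zeta z)^k,\qquad \Psi_r=\prod_\zeta\big(1-(\bar\zeta z)^MK_{r,\zeta}\big)^{2M}.$$

On the circle, the polynomials $\Psi_r$ are uniformly bounded and tend to $1$ except at the zeros of $a$. At these zeros they vanish to order at least $2M$. In addition, $z^M$ divides $\Psi_r-1$.

Suppose that $\ell$ is a combination of $z^{-1},\dots,z^{-M}$ and that $\ell/a$ has no poles in $|z|<1$. Then $x_r=\Psi_r\ell/a$ has no poles in $|z|\le1$, and

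$$[ax_r]_+=(\Psi_r-1)\ell.\tag{14}$$

Now let $b$ be a sequence such that

$$\|[bx]_+\|\le\|[ax]_+\|\quad\text{for every polynomial }x.\tag{15}$$

Replacing $x$ by $z^kx$ and letting $k\to\infty$ gives $\|bx\|\le\|ax\|$. Hence $b\in L_2$. Taking $|x|^2$ to be translates of Fejér kernels, we obtain $b=\phi a$ with $|\phi|\le1$ almost everywhere. In particular, (15) extends to square-summable power series $x$.

The polynomial $z^Ma$ has $2M$ zeros, placed symmetrically about the circle, and at least one lies on the circle. It therefore has at most $M-1$ zeros $\lambda_i$ in $|z|<1$, counted with multiplicity. We may thus take $\ell=z^{-1}\prod_i(1-\lambda_iz^{-1})$. From (14) and (15),

$$\|[\phi\Psi_r\ell]_+\|\le\|(\Psi_r-1)\ell\|\to0,$$

so that $[\phi\ell]_+=0$. Since $1/(z\ell)$ is an absolutely convergent series in $z^{-1}$, the function $\phi$ contains no positive powers. If $b(1/z)$ also satisfies (15), then $\phi$ contains no negative powers either. In that case $\phi$ is constant and $1-b$ is a blend.

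To prove part 1, let $b=1-h$. Both $\mathbf T_m(h)$ and its transpose satisfy (2) for infinitely many $m$. Letting $m\to\infty$ gives (15) for $b(z)$ and for $b(1/z)$. Hence $h$ is a blend, and the remaining claim follows from (7) and (8).

In part 2, the blends give the lower bound. For the upper bound, take a sequence of $m$ along which $\Delta_m/m$ tends to its upper limit, and let $\mathbf H_m$ be the real symmetric maximizers. By (2), their entries are uniformly bounded, so a subsequence converges entrywise to a real symmetric filter $h$. By Fatou's lemma, $b=1-h$ satisfies (15), and $\liminf\|\mathbf H_m\|_F^2/m\ge\int h^2$. Therefore $h=g+ta$ with $0\le t\le2$, and

$$\limsup_{m\to\infty}\frac{\Delta_m}m\le\int(g^2-h^2)=-2\gamma t-t^2\int a^2.$$

## APPENDIX B
## PROOF OF LEMMA 1

In this appendix, constants may depend on $p$. By (9), the Hermitian form

$$R(x,y)=\tfrac12\mathcal P\big([ax]_+\,\bar y+x\,\overline{[ay]_+}\big)$$

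is nonnegative, so it satisfies the Cauchy–Schwarz inequality.

We factor $a=s|w|^2$. Here $s$ is, up to sign, the product of $\cos\omega-\cos\omega_i$ over the $n\ge1$ points $\omega_i\in(0,\pi)$ at which $a$ changes sign. By the Fejér–Riesz theorem, $w$ can be taken to be a real polynomial of degree $M-n$ with no zeros in $|z|<1$. We write $w=w_0w_1$, where the zeros of $w_0$ lie on the circle and those of $w_1$ lie outside it.

*1) A boundary estimate.* If $z^M$ divides $v$, then $R(v,v)=\mathcal P(a|v|^2)$. Thus $ap$ is a nonnegative definite sequence. By Herglotz's theorem [11], $\mathcal P(af)=\int f\,d\mu$ for a finite positive measure $\mu$. We denote the norm of $L_2(\mu)$ by $\|\cdot\|_\mu$. For such $v$,

$$R(v,z^{M-1})=\int vz^{1-M}d\mu-\tfrac12a_M\mathcal P(zv).$$

The Cauchy–Schwarz inequality gives $|\mathcal P(zv)|\le C\|v\|_\mu$. Consequently, for every polynomial $x$,

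$$|\mathcal P(x)|\le C\Big(\|x\|_\mu+\max_{k\le M}|x_k|\Big).\tag{16}$$

In particular, $p$ is bounded. Hence $\mathcal P$, $R$ and (16) extend to absolutely summable sequences.

Let $\zeta$ be a zero of $a$ on the circle and let $K_r=K_{r,\zeta}$. The $\ell_1$ norm of $aK_r$ is $O(1/r)$, so $\mu(\{\zeta\})=\lim\mathcal P(aK_r)=0$. It follows that $\|K_r\|_\mu\to0$, and by (16),

$$\mathcal P(K_r)=\frac1r\sum_{k=0}^{r-1}p_k\bar\zeta^k\to0.\tag{17}$$

The sequence $p$ is bounded, real and symmetric, and $|K_r|^2=r^{-2}\sum_{l<r}\sum_{|k|\le l}(\bar\zeta z)^k$. Therefore (17) also gives

$$\mathcal P(f|1-K_r|^2)\to\mathcal P(f)\tag{18}$$

for every trigonometric polynomial $f$.

*2) Removing the factor $|w|^2$.* We know that $\mathcal P(s|wx|^2)\ge0$. Replacing $x$ by $x/w_1$ removes $w_1$. To remove a factor $z-\zeta$ of $w_0$, we replace $x$ by the polynomial $x(1-K_r)/(z-\zeta)$ and apply (18). After finitely many steps, $\mathcal P(s|x|^2)\ge0$ for all polynomials $x$. Thus $\mathcal P(sf)=\int f\,d\mu'$ for a finite positive measure $\mu'$, and $\mu=|w|^2\mu'$.

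*3) Representation of $\mathcal P$.* Let $\zeta$ be a zero of $s$, and let $e=1/(1-\lambda\bar\zeta z)$ with $1/2<\lambda<1$. The $k$th coefficient of $|e|^2$ is $\lambda^{|k|}\bar\zeta^k/(1-\lambda^2)$. Hence

$$s|e|^2=\beta e+\overline{\beta e}+f_\lambda,\qquad\beta=\frac{s(\zeta/\lambda)}{1-\lambda^2},$$

where $f_\lambda$ is a trigonometric polynomial of degree less than $n$. Because $s(\zeta)=0$, both $\beta$ and the coefficients of $f_\lambda$ remain bounded as $\lambda\to1$. By (16),

$$\|e\|_{\mu'}^2=\mathcal P(s|e|^2)\le C(\|e\|_{\mu'}+1).$$

Thus $\|e\|_{\mu'}$ is bounded, and Fatou's lemma gives $\int|z-\zeta|^{-2}d\mu'<\infty$. The zeros of $s$ are simple, so $\nu=\mu'/s^2$ is a finite positive measure with no mass at these zeros.

The functional $\mathcal P(f)-\int fs\,d\nu$ vanishes on multiples of $s$. It is therefore a combination of evaluations at the zeros of $s$. Taking $f=K_{r,\zeta}$ and using (17) shows that each coefficient in this combination is zero. Hence

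$$\mathcal P(f)=\int fs\,d\nu.\tag{19}$$

Applying (17) once more shows that $\nu$ has no mass at the remaining zeros of $a$.

*4) Null sequences of $R$.* Let $u$ be any divisor of $w_0$ with $\int|u|^{-2}d\nu<\infty$, and let $\ell=z^{-1}w(1/z)/u(z)$. Since $n\ge1$, $\ell$ is a combination of $z^{-1},\dots,z^{-M}$, and $\ell/a=1/(zuws)$ has no poles in $|z|<1$. With $x_r=\Psi_r\ell/a$, (14), (19) and dominated convergence give

$$R(x_r,x_r)=\int\operatorname{Re}\big(\overline{\Psi_r}(\Psi_r-1)\big)|u|^{-2}d\nu\to0.$$

Therefore $R(v,x_r)\to0$ for every polynomial $v$. The term $\mathcal P(v\overline{[ax_r]_+})$ tends to zero by (14) and (19), so that

$$\mathcal P([av]_+\,\bar x_r)\to0.\tag{20}$$

We first take $u=1$ and $v=z^k$ with $k\ge M$. Then (20) yields $\mathcal P(z^{k+1}w)=0$. The tail $p_k$, $k>M$, thus satisfies a linear recurrence whose characteristic roots are the zeros of $w$. Being bounded, it is a combination of the sequences $\zeta^k$ with $w_0(\zeta)=0$. By (17), it vanishes.

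We conclude that $p$ is a trigonometric polynomial of degree at most $M$. By (19), $\nu$ has density $\kappa=p/s$. This density is integrable, so $s$ divides $p$, and $\kappa$ is a nonnegative trigonometric polynomial of degree at most $M-n$.

*5) Identification of $\kappa$.* We may assume that $\kappa\ne0$. Let $u$ be a divisor of $w_0$ of largest degree such that $|u|^2$ divides $\kappa$. Step 4 applies to this $u$. Let $x$ be the power series of $\ell/a$ at the origin, and let $y=[px]_+$.

The sequence $x_r$ tends to $x$ coefficientwise, and $p$ has finite support. Hence (20) says that $y$ is orthogonal to $[av]_+$ for every polynomial $v$. Equivalently, $[ay]_+=0$, so that $z^May$ is a polynomial of degree less than $M$.

On the other hand, $px=\kappa/(zuw)$ and $u$ divides $\kappa$, so $wy$ is a polynomial. Thus $z^May$ is a polynomial multiple of $z^Ma/w$, which has degree $M+n$. It follows that $y=0$. This means that $uw$ divides $\kappa$.

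Suppose that $w_0/u$ had a zero $\zeta$. Then $\kappa/|u|^2$ would vanish at $\zeta$, and being nonnegative it would vanish there to second order. This contradicts the choice of $u$. Hence $|w_0|^2$ divides $\kappa$. Furthermore, $w_1$ divides $\kappa$, and by symmetry so does $w_1(1/z)$. These three factors have no common zeros, so $|w|^2$ divides $\kappa$. Comparing degrees, $\kappa=c|w|^2$ with $c\ge0$, and $p=ca$.

## APPENDIX C
## PROOF OF LEMMA 2

By Proposition 1, $0\preceq\mathbf P\preceq2\mathbf A$. A nonnegative definite Toeplitz matrix is a moment matrix [11], so there is a positive measure $\nu$ on the circle with $p_k=\int z^kd\nu$ for $|k|<m$. Its mass is $p_0\le2a_0$. Define $E(x)=\operatorname{Re}(\bar x[ax]_+)$. By (5),

$$\int E(x)\,d\nu\ge0\quad\text{if }\deg x<m-M.\tag{21}$$

We prove the lemma by evaluating $E$ on suitable test signals. Let $\alpha=(1-z)w$, with $w$ as in (11), so that $a=|\alpha|^2$.

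*1) A cutoff.* With $N=\lfloor m/16\rfloor$, let

$$\beta=\Big(\frac1N\sum_{k=0}^{N-1}z^k\Big)^2,\qquad\chi=z^M\beta^2,\qquad\Omega=\frac{1-\chi}{\alpha}.$$

For large $m$, $(1-\chi)/(1-z)$ is a polynomial of degree at most $m/3$ with coefficients in $[0,1]$. In particular, $|\Omega|\le Cm$. Since $\mathbf P\preceq2\mathbf A$ and $\|(1-z)\beta\|^2=2/N^3$,

$$\int|\chi|\,d\nu=\int|\beta|^2d\nu\le2\int a|\beta|^2\le Cm^{-3}.\tag{22}$$

Let $D=1+m|\chi|$. If $Z$ is a fixed function with real coefficients that is analytic near the circle, then

$$\operatorname{Re}(Z\Omega)=O(D).\tag{23}$$

For $|\omega|\le1/m$, this holds because $|\chi|\ge1/2$. For $|\omega|>1/m$, we have $|\chi Z/\alpha|=O(m|\chi|)$. Moreover, $\operatorname{Re}(Z/\alpha)$ is bounded, since $Z(1)/w(1)$ is real and $\operatorname{Re}(1/(1-z))=1/2$.

*2) The test signal.* Fix a real symmetric trigonometric polynomial $q$ with $\int|w|^2q=0$. Define

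$$U=-\frac{2\,[\,|w|^2q\,]_+}{zw}.$$

Then $U$ is analytic on the closed disk and $-\operatorname{Re}(zU/\bar w)=q$. The Taylor coefficients $d_i$ of $1/\alpha$ are bounded. Hence $V_k=\sum_{i\ge0}d_iU_{k+i}$, $k\ge0$, decays exponentially, and $[\bar\alpha V]_+=U$.

For real $|\varepsilon|\le1$, let

$$\lambda=1-\rho,\qquad e=\frac1{1-\lambda z},\qquad Y=e+\varepsilon V,\qquad x=\Omega Y.$$

If $\rho_0$ is small, then the coefficients of $Y/w$ are $O(\lambda^k)$. Thus $x$ has $\ell_1$ norm $O(m^2)$, and its terms with $k\ge m-M$ have $\ell_1$ norm $O(m^2\exp(-m^{1/5}/2))$. Applying (21) to the truncation of $x$ gives

$$\int E(x)\,d\nu\ge-Cm^{-2}.\tag{24}$$

*3) A pointwise expansion.* Since $z^M$ divides $\chi$, we have $[ax]_+=\alpha(\lambda)e+\varepsilon U-\bar\alpha\chi Y$. Therefore

$$E(x)=\alpha(\lambda)\operatorname{Re}(\bar\Omega\bar Ye)+\varepsilon^2\operatorname{Re}(\bar\Omega\bar VU)+\varepsilon\operatorname{Re}(\bar\Omega\bar eU)+O(|\chi||e|^2).$$

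We estimate these terms using (23). Note that $\alpha(\lambda)=O(\rho)$ and $\bar Ye=|e|^2(1+\varepsilon\bar V(1-\lambda\bar z))$. The first term is thus $O(\rho|e|^2D)$. The second is $O(\varepsilon^2D)$. For the third, we use

$$\bar e=|e|^2\big(\lambda(1-z)+\rho\big),\qquad(1-z)\bar\Omega=-z(1-\bar\chi)/\bar w,$$

which give $\operatorname{Re}(\bar\Omega\bar eU)=|e|^2\big(\lambda q+O(|\chi|+\rho D)\big)$. Finally, $|\chi|\le\rho D$ because $\rho m\ge1$. Altogether,

$$E(x)=\varepsilon\lambda q|e|^2+O\big((\rho|e|^2+\varepsilon^2)D\big).$$

Let $J=\int|e|^2d\nu$. Integrating, and using (22), (24) and $|e|\le1/\rho$,

$$-\varepsilon\lambda\int q|e|^2d\nu\le C\big(\rho J+\varepsilon^2p_0+\rho^{-1}m^{-2}\big).\tag{25}$$

*4) Two choices of $q$.* We use the identity $\lambda|1-z|^2|e|^2=1-\rho^2|e|^2$.

First take $\varepsilon=1$ and $q=c|1-z|^2-1$, where $c=a_0^{-1}\int|w|^2$. The left side of (25) is at least $\lambda J-cp_0$. If $\rho_0$ is small, then the term $C\rho J$ can be absorbed, and

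$$J\le C(p_0+\rho^{-1}m^{-2}).\tag{26}$$

Next take $\varepsilon=\pm\rho^{1/2}$ and $q=|1-z|^2f$, where $f=g-\gamma/a_0$. This choice is allowed because $\int af=0$. From (25) and (26),

$$\rho^{1/2}\Big|\int f\,d\nu\Big|\le C\big(\rho p_0+\rho^{-1}m^{-2}\big).$$

Since $\int f\,d\nu=\sum_kg_kp_k-\gamma p_0/a_0$, the lemma follows.

## APPENDIX D
## PROOF OF LEMMA 3

It suffices to consider real vectors $\mathbf x$. Let $X=\|\mathbf A\mathbf x\|$ and $F=\mathbf x^*\mathbf A\mathbf x$.

Let $\mathbf D$ be the $(m+1)\times m$ matrix of multiplication by $1-z$, and let $\mathbf K=\mathbf T_{m+1}(|w|^2)$. By (11), $\mathbf A=\mathbf D^*\mathbf K\mathbf D$. The eigenvalues of $\mathbf K$ lie in a fixed compact subset of $(0,\infty)$. Since $\|\mathbf x\|\le m\|\mathbf D\mathbf x\|$ and $F\le\|\mathbf x\|X$,

$$\|\mathbf x\|^2\le Cm^2F,\qquad F^{1/2}\le CmX.\tag{27}$$

The vector $\mathbf r=\mathbf K\mathbf D\mathbf x$ satisfies $\|\mathbf r\|^2\le CF$, and its successive differences are, up to sign, the entries of $\mathbf A\mathbf x$. Telescoping gives $r_i^2-r_k^2\le2\|\mathbf r\|X$. Averaging over $k$ and using (27),

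$$\|\mathbf r\|_\infty^2\le\frac{\|\mathbf r\|^2}{m+1}+2\|\mathbf r\|X\le CF^{1/2}X.$$

By [14], the entries of the inverse of a positive definite band matrix decay exponentially away from the diagonal, with constants that depend only on the bandwidth and on bounds for the spectrum. Applied to $\mathbf K$, this gives $\|\mathbf D\mathbf x\|_\infty\le C\|\mathbf r\|_\infty$. The first and last $M$ entries of $\mathbf x$ are therefore $O(F^{1/4}X^{1/2})$.

The full convolution $ax$ consists of $\mathbf A\mathbf x$ and $2M$ further terms, which depend only on those entries. Since $|\cos((M+1)\omega)-1|\le Ca$,

$$\|\mathbf Q\mathbf x\|\le C\|ax\|\le C\big(X+F^{1/4}X^{1/2}\big).\tag{28}$$

Let $S=tX^2+\eta F$. Then $X^2\le S/t$ and $F\le S/\eta$. Using (28) and $\eta\le t$,

$$\theta X\|\mathbf Q\mathbf x\|\le Cc_2S,\qquad\theta^2\|\mathbf Q\mathbf x\|^2\le Cc_2^2S.$$

By (27), we can choose $c_1$ so that $3\eta^2\|\mathbf x\|^2\le\eta F$. Also, $3t^2\le t$. Consequently,

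$$\begin{aligned}\mathbf x^*(\mathbf A\mathbf P+\mathbf P\mathbf A-\mathbf P^2)\mathbf x&\ge2S-2\theta X\|\mathbf Q\mathbf x\|-3\big(t^2X^2+\eta^2\|\mathbf x\|^2+\theta^2\|\mathbf Q\mathbf x\|^2\big)\\&\ge(1-Cc_2)S.\end{aligned}$$

This is nonnegative for small $c_2$, which completes the proof.
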